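# A Short Proof of the Value Bound for Logistic Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the value bound of Nguyen, Li, Silander and Leong (2013) for planning with a multinomial logistic transition model. The main idea is that the planned policy is exactly optimal for the true dynamics after a small change of the reward. One pointwise inequality bounds that change. The argument yields the original theorem with its constant, and improves the dependence on the parameter error from a square root to linear. We also determine the sharp constant and attain it in a two-state domain.

## 1. Introduction

An agent that plans with a learned model needs to know how much a small error in the model can cost. Nguyen et al. (2013) answer this question for their loreRL algorithm, which predicts the effects of actions by logistic regression. Their main guarantee, Theorem 3 of that paper, bounds the value lost in terms of the error in the regression weights.

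The shortest earlier route to this bound that we know has three stages. It integrates a bound on the softmax Jacobian to compare transition probabilities. It then proves the simulation lemma, which compares the values of one policy in two models. Finally, it applies that lemma to two different policies and combines the results.

We instead move the model error into the reward, using a correction known from planning algorithms (Rakhsha et al., 2022). The values being compared then share the same dynamics, so there is no error recursion to solve. The correction is bounded one effect at a time, with no derivative or divergence. The only fact needed about MDPs is Bellman's optimality criterion, whose proof we include.

Section 2 gives the setting and the proof, Section 3 compares it with earlier work, and Section 4 examines the constant and the assumptions through examples. The other two theorems of Nguyen et al. concern the regression algorithm. They are not used here, and are treated in a brief supplement.

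## 2. Method

Consider a Markov decision process (MDP) with states $S$, a finite action set $A$, transition function $T$, bounded reward $R(s,a)$ and discount $0\le\gamma<1$. The value $V_\pi(s)$ of a stationary policy $\pi$ is its expected discounted total reward from $s$. We write $(TU)(s,a)=\sum_{s'}T(s,a,s')U(s')$.

*Bellman's criterion* (see Puterman, 1994) states that, for bounded $U$, a policy $\pi$ is optimal with value function $U$ if and only if, at every state $s$,

$$U(s)=\max_a\,(R+\gamma TU)(s,a)\quad\text{and }\pi\text{ takes only maximizing actions.}\tag{1}$$

To check it, put $g(s,a)=(R+\gamma TU)(s,a)-U(s)$. Telescoping gives $V_\sigma(s_0)-U(s_0)=\mathbb E_\sigma\sum_{t\ge0}\gamma^t g(s_t,a_t)$ for every policy $\sigma$. Hence (1) implies $V_\sigma\le U=V_\pi$. Conversely, let $\pi$ be optimal with value $U$. Then $g$ has mean zero under $\pi$ at each state, so a policy $\sigma$ that maximizes $g$ makes every term of the sum nonnegative. The expected sum is at most zero, so its first term $\max_a g(s_0,a)$ vanishes. Together with the zero mean under $\pi$, this gives (1).

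### 2.1. CMDPs with logistic action effects

In a *situation calculus MDP* (CMDP), taking action $a$ in state $s$ produces a random effect $e$ from a finite set $E$. The state and the effect determine the next state, denoted $s_e$. Each state has a vector $x(s)$ of attributes and features, and the weights $W$ give the effect probabilities

$$P(e\mid s,a;W)=\frac{\exp\langle W^{(a)}_e,x(s)\rangle}{\sum_{e'}\exp\langle W^{(a)}_{e'},x(s)\rangle}.\tag{2}$$

Let $M_1$ and $M_2$ be CMDPs that differ only in their weights, with transition functions $T_1$ and $T_2$. We think of $M_1$ as learned and $M_2$ as true. Set

$$\delta=\max_{a,e}\big\|W_e^{(a),M_1}-W_e^{(a),M_2}\big\|_1\,\sup_s\|x(s)\|_1,\qquad \epsilon_1=2\sqrt\delta .$$

Since $|\langle w,x\rangle|\le\|w\|_1\|x\|_1$, each inner product in (2) differs by at most $\delta$ between the models. This is the only property of $\delta$ that we use.

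Let $V_{\max}$ bound the absolute value of every state under every policy in either model. Section 4.2 shows why this reading of the original definitions is needed.

### 2.2. Model error as a change of reward

**Theorem 1 (Difference in Value Function)** *Let $\pi_1$ and $\pi_2$ be optimal in $M_1$ and $M_2$, and let $U=V^{M_1}_{\pi_1}$. At every state $s$,*

$$0\le V^{M_2}_{\pi_2}(s)-V^{M_2}_{\pi_1}(s)\le\frac{4\gamma\|U\|_\infty\tanh\delta}{1-\gamma}\le\frac{2\gamma V_{\max}\epsilon_1}{1-\gamma}.\tag{3}$$

The original statement prints the two policies in the opposite order, which makes the difference nonpositive. Inequality (3) covers both orders.

**[Proof]** Define $b=\gamma(T_1U-T_2U)$, so that

$$R+\gamma T_1U=(R+b)+\gamma T_2U .$$

Condition (1) for $M_1$ is therefore also condition (1) for dynamics $T_2$ with reward $R+b$. So $\pi_1$ is optimal for that MDP. Removing $b$ from the reward gives $M_2$, and changes the value of each policy by at most $\sum_{t\ge0}\gamma^t\|b\|_\infty$. Thus

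$$0\le V^{M_2}_{\pi_2}(s)-V^{M_2}_{\pi_1}(s)\le\frac{2\|b\|_\infty}{1-\gamma}.\tag{4}$$

Now fix $(s,a)$, and let $p_e$ and $q_e$ be the effect probabilities in $M_1$ and $M_2$. The numerator and denominator of (2) each change by a factor of at most $\exp(\delta)$, so $|\log(p_e/q_e)|\le2\delta$. Hence

$$\frac{|p_e-q_e|}{p_e+q_e}=\tanh\frac{|\log(p_e/q_e)|}{2}\le\tanh\delta .$$

Since $\sum_e(p_e+q_e)=2$,

$$|b(s,a)|=\gamma\Big|\sum_e(p_e-q_e)U(s_e)\Big|\le2\gamma\|U\|_\infty\tanh\delta.\tag{5}$$

Insert (5) into (4), and use $\|U\|_\infty\le V_{\max}$ and $\tanh\delta\le\min(1,\delta)\le\sqrt\delta$. ∎

This completes the proof of the original theorem. Because $\tanh\delta\le\delta$, it also shows that the value lost is at most linear in the weight error.

### 2.3. The sharp constant

A slightly longer estimate of $b$ gives the best possible bound in terms of $\gamma$, $\delta$ and $\|U\|_\infty$.

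**Theorem 2 (Sharp Constant)** *Theorem 1 holds with $\tau=\tanh(\delta/2)$ in place of $\tanh\delta$. For every $\gamma$ and $\delta$, some pair of CMDPs and optimal policies attains the bound $4\gamma\|U\|_\infty\tau/(1-\gamma)$ with $\|U\|_\infty=1$.*

**[Proof]** Let $F=\{e:p_e>q_e\}$, $P=\sum_{e\in F}p_e$ and $Q=\sum_{e\in F}q_e$. Put

$$u=\sqrt{P(1-Q)},\qquad v=\sqrt{Q(1-P)}.$$

The arithmetic–geometric mean inequality gives $u+v\le1$. For any two effects we have $p_eq_{e'}\le\exp(2\delta)\,q_ep_{e'}$, because the denominators in (2) cancel. Summing over $e\in F$ and $e'\notin F$ gives $u\le\exp(\delta)\,v$, or equivalently $u-v\le\tau(u+v)$. Therefore

$$\sum_e|p_e-q_e|=2(P-Q)=2(u^2-v^2)\le2\tau(u+v)^2\le2\tau .$$

Using this in (5) proves the bound. Section 4.1 gives the case of equality. ∎

## 3. Related work

Nguyen et al. (2013) defer their proof to supplementary material, which we have not seen. Their discussion of the theorem suggests a passage from Kullback–Leibler divergence to transition probabilities, and from there to values. Our comparison is with the short proof that can be assembled from later work.

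For the MDP part, Lobel and Parr (2024, Appendix A and Section 3.5) present the usual argument through the simulation lemma of Kearns and Singh (2002), alongside their tight version of that lemma. The usual argument subtracts two Bellman equations, inserts a mixed term and solves a recursive inequality. It then splits the loss into three differences and applies the result to two of them. In Theorem 1, one identity and a geometric series replace these steps.

Inequality (4) itself is known. Bounds of this kind go back to Whitt (1978), as discussed by Ávila Pires and Szepesvári (2016). Bozkurt et al. (2024, Theorem 2) derive a weighted version from separate lemmas on policy error and value error.

The corrected reward is the auxiliary reward of Rakhsha et al. (2022), which is the closest source for our argument. They correct the reward of the approximate model so that iteration converges to the true value function. We exchange the roles of the two models and apply the correction once. Zanette et al. (2021) similarly absorb estimation error into the reward of an induced MDP. The telescoping identity used to check (1) is the one behind potential-based shaping (Ng et al., 1999).

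For the softmax part, Kang and Guo (2026, Lemma 2) give a compact calculus proof. They compute the Jacobian, bound its norm through a mean absolute deviation, and integrate along a segment. We need only the elementary bound on probability ratios, which is recorded, for example, by Wu and Xu (2026, Lemma 1). Measuring $|p_e-q_e|$ against $p_e+q_e$ makes that bound sufficient for all $\delta$ at once. The sharper inequality $\sum_e|p_e-q_e|\le2\tau$, reproved in Theorem 2, is known from the study of Hilbert's projective metric (Reeb et al., 2011; Cohen & Fausti, 2024, Theorem 5.1).

The ingredients thus have precedents. Our contribution is the shorter derivation obtained by combining them, together with the exact constant for CMDPs.

## 4. Examples

### 4.1. Two-state domain

Let $S=A=E=\{-1,+1\}$, with $x(s)=s$ and $s_e=es$. Take the weights $W_e^{(a)}=\delta ae/2$ in $M_1$ and their negatives in $M_2$. The quantity defined in Section 2.1 is then exactly $\delta$. The expected next state is $a\tau$ in $M_1$ and $-a\tau$ in $M_2$.

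Set $R(s,a)=s-\gamma\tau a$. In $M_1$, the function $U(s)=s$ satisfies (1) with both actions maximizing, so we may take $\pi_1\equiv+1$. In $M_2$,

$$(R+\gamma T_2U)(s,a)-U(s)=-2\gamma\tau a .$$

By telescoping, $\pi_2\equiv-1$ is optimal, and the constant policy $a$ has value $s-2\gamma\tau a/(1-\gamma)$. The loss is $4\gamma\tau/(1-\gamma)$, as Theorem 2 claims.

### 4.2. Reading the assumptions

The original text admits a second reading in three places. In each case the bound on the loss is false under that reading.

**Signed values.** Subtracting a large constant from $R$ makes every value negative and leaves the loss unchanged. So $V_{\max}$ must bound absolute values. For nonnegative rewards the two readings agree.

**Rewards that depend on the next state.** Use $R(s,a,s')=s'$ in the domain above. The loss is $2\tau/(1-\gamma)$ and $V_{\max}=\tau/(1-\gamma)$. The original bound then fails whenever $\delta>0$ and $2\gamma\sqrt\delta<1-\gamma$. Our proof gives a valid replacement on taking

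$$b(s,a)=\sum_e(p_e-q_e)\big[R(s,a,s_e)+\gamma U(s_e)\big].$$

The loss is at most $4H\tau/(1-\gamma)$, where $H$ bounds the absolute value of the bracket.

**One effect per transition.** The original text stipulates that one effect determines the next state, but its product formula could suggest an independent effect for each of the $n$ attributes. Under that reading, take $n$ odd and let each attribute become $e/n$, where $e=\pm1$ is its own effect. Put weights $\pm\delta ae/4$ on a constant feature $1$, with opposite signs in the two models. Let the reward be the sign of the sum of the attributes, and let $\gamma=1/2$. By the law of large numbers the loss tends to $2$ as $n$ grows, while the claimed bound is at most $8\sqrt\delta$. It therefore fails for $0<\delta<1/16$. The tuple of effects is still logistic, so our theorems apply with $n\delta$ in place of $\delta$.

## 5. Conclusions

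A policy planned with inaccurate logistic weights is optimal for the true dynamics under a nearby reward. Bounding the change of reward proves the value theorem of Nguyen et al. in a few lines, with a linear rate. Like the original, the result converts accurate weights into a good policy. It does not show that a particular exploration strategy will produce accurate weights.

## Supplement: the update rule and the regret bound

Theorems 1 and 2 of Nguyen et al. both follow from one inequality. The argument below specializes the standard analysis of dual averaging (Xiao, 2009; Yang et al., 2010; McMahan, 2017), and we claim no novelty for it.

All norms here are Euclidean. For matrices with $K$ rows, let $\Psi(W)=\lambda\sqrt K\sum_i\|W_{\cdot i}\|$. Let $G^t$ be the gradient of the convex log-loss $l_t$ at $W^t$, and let $\bar G^t$ be the average of $G^1,\dots,G^t$. Put $\beta_t=\alpha\sqrt t$ for $t\ge1$, and $\beta_0=\alpha>0$. Starting from $W^1=0$, the update is

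$$W^{t+1}_{\cdot i}=-\frac t{\beta_t}\Big(1-\frac{\lambda\sqrt K}{\|\bar G^t_{\cdot i}\|}\Big)_+\bar G^t_{\cdot i},$$

read as zero if $\bar G^t_{\cdot i}=0$.

Define $N_t(W)=t\langle\bar G^t,W\rangle+t\Psi(W)$ and $N_0=0$. Each column of $t\bar G^t+\beta_tW^{t+1}$ has length at most $t\lambda\sqrt K$. When $W^{t+1}_{\cdot i}\ne0$, it has exactly that length and points opposite to $W^{t+1}_{\cdot i}$. By Cauchy–Schwarz,

$$N_t(W)\ge-\beta_t\langle W^{t+1},W\rangle,\quad\text{with equality at }W=W^{t+1}.\tag{6}$$

**Update rule.** Add $\frac{\beta_t}2\|W\|^2$ to both sides of (6). The right side is then uniquely minimized at $W^{t+1}$, hence so is the left. This works for any $\beta_t>0$ and is their Theorem 1.

**Regret bound.** Suppose that $\|G^t\|\le G$ for all $t$ and that $\frac12\|W\|^2\le D^2$. By (6) and Young's inequality,

$$\begin{aligned}
\langle G^t,W^{t+1}\rangle+\Psi(W^{t+1})&=(N_t-N_{t-1})(W^{t+1})\le\beta_{t-1}\langle W^t,W^{t+1}\rangle-\beta_t\|W^{t+1}\|^2,\\
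\langle G^t,W^t-W^{t+1}\rangle&\le\frac{G^2}{2\beta_{t-1}}+\frac{\beta_{t-1}}2\|W^t-W^{t+1}\|^2 .
\end{aligned}$$

Adding these and using $\beta_{t-1}\le\beta_t$ gives

$$\langle G^t,W^t\rangle+\Psi(W^{t+1})\le\frac{G^2}{2\beta_{t-1}}+\frac{\beta_{t-1}}2\|W^t\|^2-\frac{\beta_t}2\|W^{t+1}\|^2 .$$

Sum over $t\le m$, noting that $\sum_t1/(2\beta_{t-1})\le\sqrt m/\alpha$ and $\sum_t\Psi(W^t)\le\sum_t\Psi(W^{t+1})$. Convexity and then (6) give

$$\begin{aligned}
\sum_{t=1}^m\big[(l_t+\Psi)(W^t)-(l_t+\Psi)(W)\big]
&\le\frac{G^2\sqrt m}\alpha-\frac{\beta_m}2\|W^{m+1}\|^2-N_m(W)\\
&\le\frac{G^2\sqrt m}\alpha+\frac{\beta_m}2\|W\|^2\le\Big(\alpha D^2+\frac{G^2}\alpha\Big)\sqrt m .
\end{aligned}$$

This is their Theorem 2, with the hypothesis placed on the individual gradients, as in Xiao (2009).

The printed hypothesis bounds only the averages $\bar G^t$, which is not enough. Take $K=2$, one feature, $\alpha=1$ and $\lambda=1/4$. Let all inputs be zero except $x^m=x^{m+1}=m$, with labels $1$ and $2$ respectively. Then $\|\bar G^t\|\le1$ for all $t$, but $W^{m+1}=\frac{\sqrt m}4(1,-1)$. The regret against $W=0$ at time $m+1$ is therefore at least $m^{3/2}/2-\log2$.
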